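\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\title{\bf Exact Covariance Sets and Shortest Valid Intervals for Dose-Response Meta-Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dose-response meta-analysis needs the covariance matrix of the adjusted log odds ratios or log hazard ratios that a study reports against a common reference group. Studies usually publish only its diagonal. The rest is filled in by the pseudo-count methods of Greenland and Longnecker (GL) or Hamling et al. Recent work makes these methods numerically reliable, but leaves open how their output is related to the true matrix.

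We determine exactly which covariance matrices are compatible with a published table when the adjustment covariates are unknown. For Poisson and Cox regression, they are all matrices with the reported diagonal that dominate the crude covariance. For logistic regression, they form a compact convex subset of these, generated by splitting each row of the table in two. A convex program over this set gives a confidence interval for a dose-response coefficient that is asymptotically valid under every correctly specified adjustment. No valid method whose limiting length is determined by the tables gives a shorter interval.

The GL and Hamling intervals are not valid. With $n+1$ equal groups and $n$ even, they can understate the variance by a factor approaching $2n$. This factor is sharp, and one covariate that is linear in the dose suffices.
\end{abstract}

\section{Introduction}

Evidence on the effect of a continuous exposure usually reaches a meta-analysis as a table. For each exposure level, the table gives the number of cases, the number of non-cases or the person-time, and a covariate-adjusted estimate with its variance. The estimates share a reference group, so fitting a dose-response curve by generalized least squares (GLS) requires their covariances. These are rarely published.

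The standard remedies are due to \citet{GL} and \citet{Ham}, and are implemented in \texttt{dosresmeta} \citep{CO}. Both build an unadjusted table of pseudo-counts that reproduces the adjusted estimates, and borrow its correlations. \citet{JV} recently examined the equations behind these methods. They showed that GL minimizes a convex function, and studied when the Hamling equations can be solved. Their results concern whether a matrix can be computed. The statistical questions remain: what does the table say about the true matrix, and what inference does it justify?

There are partial answers. \citet{Ors} compared both methods with analyses of primary data. \citet{BC}, the closest precedent, noted that the covariance of two adjusted estimates cannot be recovered, and proposed upper and lower bounds for it. \citet{RJ} showed that adjustment increases variances in logistic regression. Floating absolute risks \citep{EPB} address the problem by changing what studies publish, and robust variance estimation \citep{HTJ} avoids it when there are many studies. Outside epidemiology, \citet{CP}, \citet{Koch} and \citet{CST} bound standard errors over a set of covariances supplied by the analyst, typically all matrices with a given diagonal or given diagonal blocks. To our knowledge, the set that an adjusted regression can actually produce from a given table has not been determined.

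Here we find this set for logistic, Poisson and Cox regression (Theorems~\ref{thm:or} and~\ref{thm:rate}). That the adjusted covariance dominates the crude one is elementary, and is a matrix form of the observation of \citet{RJ}. The contribution is the converse: every matrix in our sets comes from a population with exactly the published counts, estimates and variances. The sets are also convex. These two facts give a confidence interval that is always asymptotically valid and cannot be shortened (Theorem~\ref{thm:main}). Its length is the one that an analyst with the individual records would obtain in the least favorable studies having the same tables. The tools we borrow are two-point reductions from moment theory and optimal design \citep{KS,Elf,YS}, the saddle-point argument of minimax robustness \citep{VP}, and local asymptotic normality \citep{vdV}.

\paragraph{Roadmap.} Section~\ref{sec:mot} shows two studies with the same table and different correlations. Section~\ref{sec:set} fixes notation and recalls the GL and Hamling methods. Section~\ref{sec:id} describes the compatible covariances, and Section~\ref{sec:opt} derives the shortest valid interval. Section~\ref{sec:num} measures the error of GL and Hamling. Proofs are in the Appendix.

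\section{Motivation for a Set of Covariances}\label{sec:mot}

Consider doses $x=-1,0,1$, with the middle dose as reference and $200$ cases and $200$ non-cases at each dose. Let $\xi$ be independent noise with variance $1/3$. One study fits a logistic regression adjusted for $x+\xi$, and another adjusts for $|x|+\xi$. Neither covariate affects the outcome.

Both studies report odds ratios (ORs) of $1$, and variances of $0.03$ for the two log ORs. By formula~\eqref{eq:block} below, the correlation of the log ORs is $0$ in the first study and $2/3$ in the second. The variance of the fitted slope is $0.015$ in the first and $0.005$ in the second. GL and Hamling assign correlation $1/2$ and slope variance $0.0075$ to both. In the first study, their 95\% interval has large-sample coverage 83\%.

Multiplying all counts by a constant leaves this coverage unchanged. No formula can recover both correlations, because the inputs are identical. We therefore ask for the whole set of covariances that fit a table.

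\section{Reports, Designs, and the Methods of GL and Hamling}\label{sec:set}

Exposure levels are $i=0,\dots,n$, with reference level $0$. A \emph{report} is $R=(A,B,L,V)$, as in Table~\ref{tab:not}. All entries of $A$ and $B$ are positive. Vectors of contrasts and doses are extended by zero at the reference, so $L_0=0$. We write $C\succeq C'$ when $C-C'$ is positive semidefinite.

\begin{table}[h!]
\caption{Notation.}\label{tab:not}
\begin{center}
\begin{tabular}{|c|c|l|}\hline
Variable & Dimension & Definition\\\hline
$A$ & $n+1$ & cases at each level\\\hline
$B$ & $n+1$ & non-cases (ORs) or person-time (rate and hazard ratios)\\\hline
$L$ & $n$ & adjusted log ratios against the reference\\\hline
$V$ & $n$ & reported model-based variances\\\hline
$C$ & $n\times n$ & covariance matrix of $L$, with diagonal $V$\\\hline
$K$ & $n\times(n+1)$ & contrast matrix, $(K\alpha)_i=\alpha_i-\alpha_0$\\\hline
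\end{tabular}
\end{center}
\end{table}

\subsection{Designs and Their Covariances}

A \emph{design} is a finite list of cells together with coefficients $\alpha\in\R^{n+1}$ and $\gamma\in\R^p$, where $p\ge0$ is arbitrary. Cell $k$ has a level $g_k$, covariates $z_k\in\R^p$, expected cases $a_k>0$, and expected non-cases or person-time $b_k>0$. These satisfy
\[
t_k:=\log(a_k/b_k)=\alpha_{g_k}+\gamma^\top z_k .
\]
The weight of a cell is $\omega_k=(1/a_k+1/b_k)^{-1}$ in logistic regression and $\omega_k=a_k$ in Poisson regression. The information matrix is $J=\sum_k\omega_kf_kf_k^\top$, where $f_k$ stacks the indicator vector of $g_k$ on $z_k$. We require $J$ to be nonsingular. With $P=[K\ \ 0]$, the covariance and the report of the design are
\[
C=PJ^{-1}P^\top,\qquad A_i=\sum_{g_k=i}a_k,\quad B_i=\sum_{g_k=i}b_k,\quad L=K\alpha,\quad V=\diag C .
\]

This definition has two uses. First, every fitted data set is a design, with one cell per record and fitted values as counts. The score equation for $\alpha_i$ makes $A_i$ the observed number of cases, and $C$ is the matrix computed by the study's software. Restrictions on designs therefore hold exactly in finite samples. Second, every design is a population. A sample whose expected counts are $N$ times those of the design has asymptotic covariance $C/N$. This is the sense in which we say a matrix is attained.

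Let $\cU(A,B,L)$ be the set of covariances of all designs with the given $A,B,L$. The set we seek is
\[
\cC(R)=\{C\in\cU(A,B,L):\diag C=V\}.
\]

Let $W_i$ be the total weight at level $i$. Let $M$ be the matrix whose row $M_i^\top$ is the weighted mean of the covariates at that level, and put $S=\sum_k\omega_k(z_k-M_{g_k})(z_k-M_{g_k})^\top$. Block inversion of $J$ gives
\begin{equation}\label{eq:block}
C=K\diag(1/W)K^\top+KMS^{-1}M^\top K^\top .
\end{equation}
Without covariates this is the \emph{crude covariance}
\[
C_0=K\diag(1/A+1/B)K^\top\ \ \text{(logistic)},\qquad C_0=K\diag(1/A)K^\top\ \ \text{(Poisson)}.
\]
We use the second formula for Cox regression too. When $V\ge\diag C_0$, put $d_i=\sqrt{V_i-(C_0)_{ii}}$ and
\begin{equation}\label{eq:S}
\begin{aligned}
\cS(R)&=\{C\succeq C_0:\diag C=V\}\\
&=\{C_0+\diag(d)\,\Gamma\diag(d):\Gamma\text{ a correlation matrix}\}.
\end{aligned}
\end{equation}
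Otherwise $\cS(R)$ is empty.

\subsection{GL and Hamling}

For ORs, both methods find a pseudo-table whose crude log ORs equal $L$. GL also matches the number of subjects at each level and the total number of cases. Hamling instead matches $V$, the ratio of non-cases to cases, and the share of non-cases in the reference group. Each method returns the matrix with diagonal $V$ and the crude correlations of its pseudo-table. See \citet{JV} for the algorithms.

\section{Covariances Compatible with a Report}\label{sec:id}

\subsection{Compatible Covariances: Odds Ratios}

A \emph{table} is a finite list of cells $(g_k,a_k,b_k)$ with positive counts and no covariates. Each cell still has a log odds $t_k$ and a weight $\omega_k$. A \emph{split table} has totals $(A,B)$ and one or two cells at each level. For a table, let $m_i$ be the weighted mean of $t_k$ at level $i$, let $S=\sum_k\omega_k(t_k-m_{g_k})^2$, and define
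\begin{equation}\label{eq:psi}
\Psi=K\diag(1/W)K^\top+\frac{(Km-L)(Km-L)^\top}{S}.
\end{equation}
If $S=0$ and $Km=L$, the last term is zero. If $S=0$ and $Km\neq L$, the table has no matrix $\Psi$.

\begin{theorem}\label{thm:or}
For logistic regression, $C\in\cC(R)$ if and only if $\diag C=V$ and $C\succeq\Psi$ for some split table. The set $\cC(R)$ is compact and convex. Moreover,
\begin{equation}\label{eq:sand}
\{C\succeq\kappa C_0:\diag C=V\}\subseteq\cC(R)\subseteq\cS(R),\qquad
\kappa=1+(e^r-1)\max_i\frac{A_i}{A_i+B_i},
\end{equation}
where $r$ is the largest minus the smallest of the numbers $L_i-\log(A_i/B_i)$, $0\le i\le n$.
\end{theorem}

However many covariates a study used, two rows of pseudo-counts per level describe all the restrictions on its covariance. If the adjusted and crude estimates agree, then $r=0$ and $\cC(R)=\cS(R)$. The factor $\kappa$ is close to one when the outcome is rare or adjustment moves the estimates little.

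The proof also gives a convex representation. A matrix $C$ lies in $\cU(A,B,L)$ exactly when there are finitely supported measures $\nu_0,\dots,\nu_n$ on $\R$ with
\begin{equation}\label{eq:lmi}
\int(1+e^t)\,d\nu_i\le A_i,\qquad \int(1+e^{-t})\,d\nu_i\le B_i,\qquad
\begin{pmatrix}C&P\\P^\top&J_\nu\end{pmatrix}\succeq0 .
\end{equation}
Here $J_\nu=\sum_i\int f_i(t)f_i(t)^\top d\nu_i$, and $f_i(t)$ stacks the indicator of level $i$ on the scalar $t-L_i$. These constraints are linear in $(C,\nu)$.

\subsection{Compatible Covariances: Rate and Hazard Ratios}

\begin{theorem}\label{thm:rate}
For Poisson regression, $\cC(R)=\cS(R)$ for every report.

For Cox regression, the inverse-information covariance of the exposure coefficients lies in $\cS(R)$ for every fitted data set with report $R$. Strata, delayed entry, time-dependent covariates and Breslow's treatment of ties are allowed. Conversely, every matrix in $\cS(R)$ is the asymptotic covariance of the Cox estimates in a proportional hazards population with report $R$.
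\end{theorem}

We accordingly write $\cC(R)=\cS(R)$ for Cox studies. The person-time and the estimates carry no further information about the covariance. For $i\ne j$, the entry $C_{ij}$ ranges over the whole interval $1/A_0\pm d_id_j$. The report determines $C$ if and only if at most one $d_i$ is nonzero.

One additional assumption does determine $C$. Let $x_i$ be the dose at level $i$, measured from the reference dose, with distinct levels having distinct doses.

\begin{proposition}\label{prop:line}
In Poisson regression, suppose the covariate means $M_i$ lie on a line, in the order of the doses. Then
\begin{equation}\label{eq:rank1}
C_{ij}=1/A_0+\sgn(x_ix_j)\,d_id_j\qquad(i\ne j).
\end{equation}
In a population, the assumption holds if the levels are intervals of an exposure that is jointly Gaussian with the covariates under the person-time distribution. The number of covariates and their effects are arbitrary.
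\end{proposition}

\subsection{Compatible Covariances: Risk Ratios}

Log-binomial regression behaves differently. Here $b_k>a_k$ counts subjects, and the expected information has weights $\omega_k=(1/a_k-1/b_k)^{-1}$.

\begin{proposition}\label{prop:risk}
For log-binomial regression with $A_i<B_i$ for all $i$, the set $\cU(A,B,0)$ contains every positive definite matrix.
\end{proposition}

Thus the counts alone give no lower bound in this model, unless individual risks are known to stay away from one. We exclude it from what follows.

\section{Convex Optimization Formulation of the Shortest Interval}\label{sec:opt}

Consider a fixed number of independent logistic, Poisson or Cox studies, possibly just one. Stack their reports into $R$, and let $\cC(R)$ consist of the block diagonal matrices with a compatible block for each study. The dose-response model is $L=X\beta$, where the known matrix $X$ has full column rank. This includes linear trends and splines. The target is $c^\top\beta$ for some $c\ne0$. GLS with covariance $C$ uses the weights $w(C)$ and quotes the variance $v(C)$, where
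\[
w(C)=C^{-1}X(X^\top C^{-1}X)^{-1}c,\qquad v(C)=c^\top(X^\top C^{-1}X)^{-1}c .
\]
We propose to run GLS with a \emph{least favorable covariance} $C^*$, a solution of
\begin{equation}\label{eq:max}
v^*(R)=\max_{C\in\cC(R)}v(C).
\end{equation}

\begin{theorem}\label{thm:saddle}
Suppose $\cC(R)$ is nonempty. Then \eqref{eq:max} maximizes a concave function over a compact convex set, and $w^*=w(C^*)$ satisfies
\[
w^{*\top}Cw^*\le v^*(R)\qquad\text{for all }C\in\cC(R).
\]
The vector $w^*$ is the unique minimizer of $\max_{C\in\cC(R)}w^\top Cw$ subject to $X^\top w=c$, and the minimum is $v^*(R)$. If $\cC=\cS$ for every study $j$, this problem is the quadratic program
\begin{equation}\label{eq:qp}
\min_{X^\top w=c}\ \sum_j\Big[w_j^\top C_{0,j}w_j+\Big(\sum_i d_{ji}|w_{ji}|\Big)^2\Big].
\end{equation}
\end{theorem}

The first inequality is a finite-sample guarantee. The quoted variance is never smaller than the variance that the original investigators' software would give for the same weighted sum. The objective in \eqref{eq:qp}, a known covariance plus a component of unknown correlation, also appears in split covariance intersection \citep{JU}. With $C_0=0$ it is the objective of \citet{CP}.

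We now let the studies grow in proportion to $N$, and mark sample quantities with hats. Call a sequence of data distributions \emph{regular}, with limiting report $R$, if for some $C$
\[
(\hat A/N,\hat B/N,\hat L,N\hat V)=R+O_P(N^{-1/2}),\quad N\hat C\overset{P}{\to}C,\quad
\sqrt N(\hat L-X\beta_N)\Rightarrow\mathcal N(0,C).
\]
Here $\hat C$ is the unpublished fitted covariance and $\beta_N$ is the true coefficient. This is the usual behavior of correctly specified models and their $N^{-1/2}$ perturbations, including case-control sampling \citep{PP} and Cox regression \citep{AG}.

Fix $\eta\in(0,1)$. An interval is \emph{valid} if its probability of covering $c^\top\beta_N$ has lower limit at least $1-\eta$ along every regular sequence. Let $\Phi$ be the standard normal distribution function and $\zeta=\Phi^{-1}(1-\eta/2)$. Our interval is
\begin{equation}\label{eq:ci}
\hat w^{*\top}\hat L\pm\zeta\sqrt{\hat v^*},
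\end{equation}
with $\hat w^*$ and $\hat v^*$ computed from the observed reports. For logistic studies, we first multiply $\hat V$ by $e^{\varepsilon_N}$, where $\varepsilon_N\to0$ and $\sqrt N\varepsilon_N\to\infty$. This vanishing margin keeps $\cC$ stable when the limiting report is only just feasible.

\begin{theorem}\label{thm:main}
\emph{(a)} The interval \eqref{eq:ci} is valid. Along every regular sequence, $\sqrt N$ times its length converges in probability to $2\zeta\sqrt{v^*(R)}$.

\emph{(b)} For every limiting report $R$ there is a regular sequence, with that limiting report, along which the following hold. The coverage of \eqref{eq:ci} tends to $1-\eta$. If $I_N$ is any valid interval, even one computed from the individual records, and $\sqrt N|I_N|\le\ell+o_P(1)$ for a constant $\ell$, then
\[
\ell\ge2\zeta\sqrt{v^*(R)}.
\]
\end{theorem}

Suppose a valid method has a rescaled length that converges to a function of the limiting report. This is so for GLS with any reconstructed covariance that is continuous in the report and scales inversely with the counts. By (b), that function is at least $2\zeta\sqrt{v^*(R)}$ at every $R$. The method is therefore asymptotically at least as long as \eqref{eq:ci} along \emph{every} regular sequence.

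For logistic studies one can also use the larger set $\cS$ and solve \eqref{eq:qp}. The resulting interval is valid without the margin $\varepsilon_N$. If $V\ge\kappa\diag C_0$, solving \eqref{eq:qp} again with $\kappa C_0$ in place of $C_0$, and $d$ recomputed, bounds $v^*$ from below by \eqref{eq:sand}. The gap between the two values bounds what the simplification loses.

\section{Numerical Examples}\label{sec:num}

We use \emph{balanced} OR reports, with $A_i=B_i=2$ and $L=0$. The unit of counts is immaterial, and this choice gives $C_0=I+\mathbf 1\mathbf 1^\top$. We fit the linear trend $L=x\beta$. For GL or Hamling, let $F$ be the true variance of the fitted slope divided by the variance the method quotes. The limiting coverage is then $2\Phi(\zeta/\sqrt F)-1$.

\subsection{Failure of GL and Hamling}

\begin{theorem}\label{thm:fail}
For both methods, $F\le2n$ for every design with a balanced report and every nonzero dose vector.

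Let $n$ be even, with doses $-n/2,\dots,n/2$ and reference dose $0$. Adjust for one covariate, equal to the dose plus independent noise, that has correlation $\rho$ with the dose and no effect on the outcome. Then for both methods
\[
F\ge\frac1{1-\rho^2+3\rho^2/n},\qquad\text{and}\qquad F\to2n\ \text{ as }\rho\to1 .
\]
In the same design, \eqref{eq:ci} has limiting coverage $1-\eta$ and the same limiting length as GLS with the true covariance.
\end{theorem}

So the coverage of GL and Hamling can be arbitrarily close to zero. The last statement shows that the least favorable covariance need not be contrived. With a central reference group, it is produced by an ordinary linear covariate.

Table~\ref{tab:fail} evaluates the formulas in the proof for five levels. When adjustment raises no reported variance by more than 20\%, coverage is already near 87\%. Pooling several such studies in a common-effect analysis leaves $F$ unchanged. The last column is the optimal variance bound that uses only $V$ \citep{CP}. It is also valid, but is two to four times ours.

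\begin{table}[h!]
\caption{Slope variances and limiting coverage of 95\% intervals, for doses $-2,\dots,2$. The interval based on $v^*$ has limiting coverage 95\% in each row.}\label{tab:fail}
\begin{center}\small
\begin{tabular}{|c|c|ccc|ccc|c|c|}\hline
 & & \multicolumn{3}{c|}{GL} & \multicolumn{3}{c|}{Hamling} & & \\
$\rho^2$ & $\max V_i/2$ & quoted & true & coverage & quoted & true & coverage & $v^*$ & $V$ only\\\hline
$1/4$ & 1.07 & 0.106 & 0.133 & 91.9\% & 0.107 & 0.133 & 92.1\% & 0.133 & 0.533\\\hline
$1/2$ & 1.20 & 0.117 & 0.200 & 86.5\% & 0.121 & 0.201 & 87.2\% & 0.200 & 0.600\\\hline
$3/4$ & 1.60 & 0.148 & 0.402 & 76.6\% & 0.160 & 0.409 & 78.0\% & 0.400 & 0.800\\\hline
\end{tabular}
\end{center}
\end{table}

\subsection{Reference at the Lowest Dose}

Take doses $0,\dots,4$ and $V_i=4$, so that adjustment doubles each variance. Both methods return $2C_0$, use the weights $(-1,0,1,2)/10$, and quote the variance $0.2$. By Theorem~\ref{thm:or}, the true variance can be any number in $[0.1,0.42]$, so coverage can fall to 82\%.

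The solution of \eqref{eq:qp} is $w^*=(0,0,0,1/4)$, with $v^*=0.25$. The valid interval is 12\% longer than the GL interval. Keeping the GL weights and enlarging the standard error to cover the worst case would cost 45\%.

\section{Conclusion}

A published table determines a convex set of within-study covariances, which we have described exactly for logistic, Poisson and Cox regression. GLS with the least favorable member gives the shortest valid interval in the sense of Theorem~\ref{thm:main}. For rate and hazard ratios, the computation is a small quadratic program that needs only the case counts, doses and variances.

The results assume model-based variances, and counts that refer to the analyzed sample. The coverage statements are asymptotic and assume correct models with a common $\beta$. A known between-study covariance can be added to every $C$ in Theorem~\ref{thm:saddle}, but we have not analyzed the effect of estimating it. Conditional logistic regression with one case per matched set is a stratified Cox fit, so \eqref{eq:qp} with the Cox form of $C_0$ is valid for it. We do not claim that it is optimal once the matching is known.

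\section{Appendix}

\subsection{Reduction from Designs to Tables}

Fix $A,B,L$ and write $\cU=\cU(A,B,L)$. For any table, define a positive semidefinite matrix $Q$ by
\begin{equation}\label{eq:Q}
h^\top Qh=\min_{u,v\in\R}\sum_k\omega_k\big(h_{g_k}+u+v(t_k-L_{g_k})\big)^2\qquad(h\in\R^n,\ h_0=0).
\end{equation}

\begin{lemma}\label{lem:red}
In the logistic, Poisson and log-binomial models, $\cU$ consists of the positive definite $C$ such that $C^{-1}\preceq Q$ for some table with totals $(A,B)$. Equivalently, $C\succeq\Psi$ for some such table. The set $\cU$ is convex.
\end{lemma}

\noindent\emph{Proof.} For any design,
\begin{equation}\label{eq:var}
h^\top C^{-1}h=\min_{P\theta=h}\theta^\top J\theta=\min_{u\in\R,\,v\in\R^p}\sum_k\omega_k(h_{g_k}+u+v^\top z_k)^2 .
\end{equation}
Since $\gamma^\top z_k=t_k-L_{g_k}-\alpha_0$, restricting $v$ to multiples of $\gamma$ gives $C^{-1}\preceq Q$ for the table of the design.

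Conversely, take a table with totals $(A,B)$. If $S>0$, make it a design by setting $z_k=t_k-L_{g_k}$, $\alpha=(0,L)$ and $\gamma=1$. If $S=0$ and $Km=L$, use no covariate and set $\alpha=m$. In both cases \eqref{eq:block} and \eqref{eq:var} show that the design has covariance $\Psi=Q^{-1}$. In the remaining case, $h=Km-L\neq0$ has $h^\top Qh=0$, so no positive definite $C$ satisfies $C^{-1}\preceq Q$.

Next we show that $\cU$ is closed under adding positive semidefinite matrices. Take a design of total weight $W_+$ and a vector $\xi\in\R^n$, with $\xi_0=0$. Halve every cell $k$. Give the two halves a new covariate with values $\sqrt{W_+}\,\xi_{g_k}\pm1$ and coefficient zero. This leaves $A,B,L$ unchanged. In \eqref{eq:block}, $M$ gains the column $\sqrt{W_+}(0,\xi)$ and $S$ gains the diagonal block $W_+$. Hence $C$ becomes $C+\xi\xi^\top$. Repeating the step adds any positive semidefinite matrix, which proves the characterization.

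For convexity, suppose $C_1^{-1}\preceq Q_1$ and $C_2^{-1}\preceq Q_2$, and let $0<\lambda<1$. Multiply the counts of the two tables by $\lambda$ and $1-\lambda$, and join their lists of cells. The result has totals $(A,B)$. The log ratios $t_k$ are unchanged and the weights scale linearly, so
\[
Q\succeq\lambda Q_1+(1-\lambda)Q_2\succeq\lambda C_1^{-1}+(1-\lambda)C_2^{-1}\succeq\big(\lambda C_1+(1-\lambda)C_2\big)^{-1}.
\]
The last step is the operator convexity of the inverse. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:or}}

A logistic cell satisfies $a=\omega(1+e^t)$ and $b=\omega(1+e^{-t})$. We may therefore identify the cells at one level with the measure that puts mass $\omega_k$ at $t_k$. Say that $\nu'$ \emph{dominates} $\nu$ if $\int q^2d\nu'\ge\int q^2d\nu$ for every affine function $q$.

\begin{lemma}\label{lem:two}
Let $A,B>0$ be scalars, and let $\nu$ be a finitely supported measure with $\int(1+e^t)d\nu\le A$ and $\int(1+e^{-t})d\nu\le B$. Then $\nu$ is dominated by a measure with at most two atoms that meets both constraints with equality.
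\end{lemma}

\noindent\emph{Proof.} If $\nu=0$, use the single cell $(A,B)$. Otherwise let $\nu$ have mass $W$ and mean $m$, and put $a=A/W-1$ and $b=B/W-1$. Jensen's inequality gives $a\ge e^m$ and $b\ge e^{-m}$. Both are strict unless $\nu$ is a single atom. If both are equalities, $\nu$ itself works.

\paragraph{Case 1: both inequalities are strict.} Consider the law with probabilities $\pi$ and $1-\pi$ at $t_0+\lambda$ and $t_0-\lambda$. It satisfies
\[
\E e^t\,\E e^{-t}=1+4\pi(1-\pi)\sinh^2\lambda .
\]
Since $ab>1$, each $\pi\in(0,1)$ determines $\lambda>0$ and $t_0$, continuously, so that $\E e^t=a$ and $\E e^{-t}=b$. As $\pi\to1$, we have $\lambda\to\infty$, $(1-\pi)\lambda\to0$ and $t_0+\lambda\to\log a$. Hence the mean tends to $\log a$. By symmetry it tends to $-\log b$ as $\pi\to0$. Because $-\log b<m<\log a$, some $\pi$ gives mean $m$.

Let $\nu'$ be $W$ times this law. It meets both constraints with equality. The function $s\mapsto\cosh\sqrt s$ is convex on $[0,\infty)$, and its tangent at $\lambda^2$ gives
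\[
(t-t_0)^2\le\lambda^2+\frac{2\lambda}{\sinh\lambda}\big(\cosh(t-t_0)-\cosh\lambda\big).
\]
Both exponential moments of $\nu$ are at most those of $\nu'$, so $\int\cosh(t-t_0)d\nu\le W\cosh\lambda$. It follows that
\[
\int(t-t_0)^2d\nu\le W\lambda^2=\int(t-t_0)^2d\nu'.
\]
The two measures have the same mass and mean, so $\nu'$ dominates $\nu$.

\paragraph{Case 2: exactly one is strict.} Now $\nu$ is an atom at $m$. By the symmetry $t\mapsto-t$, assume $W(1+e^m)=A$ and $W(1+e^{-m})<B$. Put $\phi(t)=\sqrt{1+e^t}$, and fix $T>0$ so large that
\[
\phi(m)+\phi(m-T)-T\phi'(m)<0 .
\]
For small $\varepsilon>0$, set
\[
t_1=m-\varepsilon T,\quad t_2=m-T,\quad c_1=\frac1{1-\varepsilon},\quad c_2=\frac{\varepsilon}{1-\varepsilon},\quad G=c_1\phi(t_1)+c_2\phi(t_2).
\]
At $\varepsilon=0$ we have $G=\phi(m)$ and, by the choice of $T$, $dG/d\varepsilon<0$. Let $\nu''$ put mass $\omega_j=WGc_j/\phi(t_j)$ at $t_j$.

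Every affine $q$ satisfies $q(m)=c_1q(t_1)-c_2q(t_2)$, and $\sum_jc_j^2/\omega_j=1/W$. By Cauchy--Schwarz, $Wq(m)^2\le\sum_j\omega_jq(t_j)^2$, so $\nu''$ dominates $\nu$. For small $\varepsilon$ we have $\int(1+e^t)d\nu''=WG^2<A$. Also $\int(1+e^{-t})d\nu''\to W(1+e^{-m})<B$ as $\varepsilon\to0$. So $\nu''$ satisfies the constraints for small $\varepsilon$. It has two atoms, and Case 1 applies to it. \hfill$\square$

\medskip
For fixed $h,u,v$, the contribution of one level to \eqref{eq:Q} is the integral of a squared affine function of $t$. Apply Lemma~\ref{lem:two} at each level. Any table with totals at most $(A,B)$ is then replaced by a split table whose $Q$ is at least as large. With Lemma~\ref{lem:red}, this proves the characterization by split tables and the convexity of $\cC(R)$. It also shows, for positive definite $C$, that
\begin{equation}\label{eq:sub}
C\in\cU\iff C^{-1}\preceq Q\text{ for some table with totals at most }(A,B).
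\end{equation}
This is \eqref{eq:lmi} by a Schur complement. (Since $P$ has full row rank, \eqref{eq:lmi} forces $C$ to be positive definite.)

\paragraph{The inclusions \eqref{eq:sand}.} The function $ab/(a+b)$ is concave and homogeneous, hence superadditive. So $1/W_i\ge1/A_i+1/B_i$, and \eqref{eq:block} gives $C\succeq C_0$.

For the other inclusion, put $y_i=L_i-\log(A_i/B_i)$. Use the single cell $(A_i,\,B_ie^{-(y_i-\min y)})$ at level $i$. Then $t_i-L_i$ is constant, so $Q^{-1}=K\diag(1/W)K^\top$ with
\[
1/W_i\le1/A_i+e^r/B_i\le\kappa(1/A_i+1/B_i).
\]
By \eqref{eq:sub}, every $C\succeq\kappa C_0$ lies in $\cU$.

\paragraph{Compactness.} Positive semidefinite matrices with a fixed diagonal are bounded, so it suffices to show that $\cU$ is closed. Let $C_j\in\cU$ converge to $C$. Then $C\succeq C_0$ is invertible. Choose a split table for each $C_j$, padded with empty cells to two per level, and pass to a subsequence along which all counts converge.

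Since $\omega\le(a+b)e^{-|t|}$, a cell whose limit has $ab=0$ has $\omega(1+t^2)\to0$. For fixed $h,u,v$, its term in \eqref{eq:Q} vanishes in the limit. The other terms converge. Hence $C^{-1}\preceq Q$ for the table of limiting cells with $ab>0$, whose totals are at most $(A,B)$. By \eqref{eq:sub}, $C\in\cU$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:rate}}\label{pf:rate}

In a Poisson design $W_i=A_i$, so \eqref{eq:block} gives $C\succeq C_0$. By Lemma~\ref{lem:red}, it remains to attain $C_0$. Choose $u$ so large that $\alpha_i=L_i+u$ exceeds $\log(A_i/B_i)$ for all $i$, and define $\lambda_i>0$ by $\cosh\lambda_i=e^{\alpha_i}B_i/A_i$. At level $i$ use two cells with
\[
z=\pm\lambda_i,\qquad a=A_i/2,\qquad b=(A_i/2)e^{-\alpha_i-z},
\]
and take $\gamma=1$. The person-time at this level is $A_ie^{-\alpha_i}\cosh\lambda_i=B_i$. Also $M=0$ and $S>0$, so $C=C_0$.

Now consider a Cox fit. For each event $e$, let $\pi_e$ be the distribution on its risk set proportional to the fitted relative hazards. The score equations give $\sum_e\pi_e(g=i)=A_i$ for $i\ge1$, and hence for $i=0$. The observed information is the quadratic form $(h,v)\mapsto\sum_e\operatorname{Var}_{\pi_e}(h_g+v^\top z)$. Its minimum over $v$ is $h^\top C^{-1}h$. Taking $v=0$ gives
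\[
h^\top C^{-1}h\le\sum_e\operatorname{Var}_{\pi_e}(h_g)\le\min_u\sum_iA_i(h_i+u)^2=h^\top C_0^{-1}h ,
\]
so $C\succeq C_0$.

Conversely, given $C\in\cS(R)$, take a Poisson design attaining it and fix $H>\max_ke^{t_k}$. Assign subjects to cell $k$ with probability proportional to $b_k$. Give them event hazard $e^{t_k}$ and independent censoring hazard $H-e^{t_k}$, and end follow-up at time $1$. The exit time has the same law in every cell. We can therefore choose the number of subjects so that, up to rounding, cell $k$ has expected person-time $Nb_k$ and expected events $Na_k$.

The population at risk has the same composition at all times. Weighting it by hazard gives probabilities proportional to $a_k$. The limiting partial information, divided by $N$, is thus $\min_u\sum_ka_k(h_{g_k}+u+v^\top z_k)^2$. By \eqref{eq:var}, the Cox estimates have asymptotic covariance $C/N$. \hfill$\square$

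\subsection{Proofs of Propositions~\ref{prop:line} and~\ref{prop:risk}}

For Proposition~\ref{prop:line}, write $M_i=M_0+u_i\mu$, where $u_0=0$ and $u_i$ is nondecreasing in $x_i$. By \eqref{eq:block},
\[
(C-C_0)_{ij}=(\mu^\top S^{-1}\mu)\,u_iu_j .
\]
The diagonal gives $(\mu^\top S^{-1}\mu)^{1/2}u_i=\sgn(x_i)d_i$, which proves \eqref{eq:rank1}.

Formula \eqref{eq:block} remains true with integrals in place of sums. Let $U$ be the Gaussian exposure and $Z$ the covariates. The law of $(U,Z)$ among cases at level $i$ is the person-time law, tilted by $e^{\gamma^\top Z}$ and conditioned on $U$ lying in the $i$th interval. The tilted law is Gaussian and does not depend on $i$, so $\E(Z\mid U)$ is one affine function under it. Thus $M_i$ is the value of this function at a point of the $i$th interval, as required.

For Proposition~\ref{prop:risk}, split level $i$ into two cells with $A_i/2$ cases each. Give the first $e^\varepsilon A_i/2$ subjects and the second the rest. As $\varepsilon\downarrow0$, the first cell has $t\to0$ and $\omega\to\infty$. In the second, $t$ has a finite negative limit and $\omega$ has a finite positive limit. Hence $W_i\to\infty$, $m_i\to0$, and $S$ stays bounded away from zero. With $L=0$, \eqref{eq:psi} gives $\Psi\to0$, and Lemma~\ref{lem:red} applies. \hfill$\square$

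\subsection{Proof of Theorem~\ref{thm:saddle}}

By Theorems~\ref{thm:or} and~\ref{thm:rate}, $\cC(R)$ is a compact convex set of positive definite matrices. The function $v(C)=\min_{X^\top w=c}w^\top Cw$ is a minimum of linear functions, so it is concave. Its gradient is $w(C)w(C)^\top$. At a maximizer $C^*$, the derivative toward any $C\in\cC(R)$ is nonpositive. This says
\[
w^{*\top}Cw^*\le w^{*\top}C^*w^*=v^*(R).
\]
Any other $w$ with $X^\top w=c$ has $w^\top C^*w>v^*(R)$, so $w^*$ is the unique minimax vector.

Finally, for one study and any correlation matrix $\Gamma$,
\[
\sum_{i,l}w_id_i\Gamma_{il}d_lw_l\le\Big(\sum_id_i|w_i|\Big)^2 .
\]
Equality holds when $\Gamma=ss^\top$, with $s_i=\pm1$ and $s_iw_i=|w_i|$. With \eqref{eq:S}, this gives \eqref{eq:qp}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Step 1: stability of the logistic set.} Suppose $|\log(A_i'/A_i)|$, $|\log(B_i'/B_i)|$ and $|L_i'-L_i|$ are at most $\delta$ for all $i$. We claim
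\begin{equation}\label{eq:stab}
e^{3\delta}\,\cU(A,B,L)\subseteq\cU(A',B',L').
\end{equation}
Take a table with totals $(A,B)$. At level $i$, multiply each $a_k$ by $e^{-2\delta+L_i'-L_i}$ and each $b_k$ by $e^{-2\delta}$. The new totals are at most $(A',B')$. The new log odds satisfy $t_k'-L'_{g_k}=t_k-L_{g_k}$, and each weight is multiplied by at least $e^{-3\delta}$. So $Q'\succeq e^{-3\delta}Q$, and \eqref{eq:sub} gives the claim.

\paragraph{Step 2: convergence of the sets.} Dividing all counts by $N$ multiplies covariances by $N$. Let $\cC_N$ be $N$ times the set used in \eqref{eq:ci}. We show that $\cC_N\to\cC(R)$ in Hausdorff distance, in probability, and that the true limit $C$ lies in $\cC(R)$. It suffices to treat one study. For Poisson and Cox studies, both claims follow from Theorem~\ref{thm:rate} and \eqref{eq:S}, since $C_0$ and $d$ are continuous in the report.

For a logistic study, let $\delta_N$ be the largest error in $\log A$, $\log B$, $L$ and $\log V$ of the rescaled report. Then $\delta_N/\varepsilon_N\to0$ in probability. Passing to subsequences, we may assume that this convergence and $N\hat C\to C$ hold almost surely.

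Let $C'\in\cC(R)$. By \eqref{eq:stab}, $e^{3\delta_N}C'$ lies in $\cU(\hat A/N,\hat B/N,\hat L)$. Once $\varepsilon_N\ge4\delta_N$, its diagonal is at most $e^{\varepsilon_N}N\hat V$. Raising the diagonal to this value gives a member of $\cC_N$ whose distance from $C'$ tends to zero, uniformly in $C'$.

Conversely, any sequence $C_N\in\cC_N$ is bounded, and $e^{3\delta_N}C_N\in\cU(A,B,L)$ by \eqref{eq:stab}. Since $\cU$ is closed, all limit points lie in $\cC(R)$. The same argument applied to $N\hat C$ gives $C\in\cC(R)$.

\paragraph{Step 3: proof of (a).} Put $f(w)=\max_{C'\in\cC(R)}w^\top C'w$, and define $f_N$ in the same way from $\cC_N$. By Step 2, $|f_N(w)-f(w)|\le o_P(1)\|w\|^2$ uniformly in $w$. Also $f(w)\ge w^\top C_0w$, and $f$ has the unique constrained minimizer $w^*$. Hence $\hat w^*\to w^*$ and $N\hat v^*\to v^*(R)$ in probability. Since $X^\top\hat w^*=c$ exactly,
\[
\sqrt N(\hat w^{*\top}\hat L-c^\top\beta_N)=\hat w^{*\top}\sqrt N(\hat L-X\beta_N)\Rightarrow\mathcal N(0,w^{*\top}Cw^*).
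\]
By Theorem~\ref{thm:saddle}, the limiting variance is at most $v^*(R)$, with equality if $C=C^*$. This proves (a). The argument also applies, without $\varepsilon_N$, when $\cS$ is used for logistic studies.

\paragraph{Step 4: a least favorable sequence.} A limiting report has $L=X\beta$ for some $\beta$. By Theorems~\ref{thm:or} and~\ref{thm:rate}, there are designs with report $R$ and covariance $C^*$. Sample independent subjects from them, with expected counts $N$ times those of the designs up to rounding. For rate and hazard ratios, use the cohorts of Section~\ref{pf:rate}.

Let $\theta$ collect all regression coefficients, and let $J$ and $P$ be the corresponding block diagonal matrices. Put
\[
\sigma^2=v^*(R),\qquad \dot\beta=(X^\top C^{*-1}X)^{-1}c/\sigma^2,\qquad h=X\dot\beta .
\]
Then $c^\top\dot\beta=1$ and $h^\top C^{*-1}h=\sigma^{-2}$. By \eqref{eq:var}, there is $\dot\theta$ with $P\dot\theta=h$ and $\dot\theta^\top J\dot\theta=\sigma^{-2}$.

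Let $\mathbb P_{N,u}$ be the law of the individual records under the coefficients $\theta+u\dot\theta/\sqrt N$, with the covariate and censoring laws held fixed. The dose-response model holds under this law, and the target is $c^\top\beta+u/\sqrt N$. These are correctly specified smooth models with finitely many cells and bounded follow-up. Each fixed $u$ therefore gives a regular sequence with limits $R$ and $C^*$. We take $u=0$ as the sequence in (b). Step 3 gives its coverage statement.

\paragraph{Step 5: the lower bound.} The laws $\mathbb P_{N,u}$ are mutually absolutely continuous. By local asymptotic normality \citep[Theorem 7.2]{vdV}, the likelihood ratios $\Lambda_N(u)=d\mathbb P_{N,u}/d\mathbb P_{N,0}$ converge jointly in law under $\mathbb P_{N,0}$, for finitely many $u$, to
\[
\exp\big(uY/\sigma-u^2/(2\sigma^2)\big),\qquad Y\sim\mathcal N(0,1).
\]
The ratios and their limits have mean one. So the ratios are uniformly integrable, and $\mathbb P_{N,u}$ is contiguous to $\mathbb P_{N,0}$.

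Let $I_N$ and $\ell$ be as in (b). Fix $\delta>\ell$ and an integer $m\ge2$. The events
\[
E_j=\big\{\,c^\top\beta+j\delta/\sqrt N\in I_N,\ \ \sqrt N|I_N|<\delta\,\big\},\qquad j=1,\dots,m,
\]
are disjoint. Validity and contiguity give $\liminf_N\mathbb P_{N,j\delta}(E_j)\ge1-\eta$. Therefore
\begin{align*}
m(1-\eta)&\le\lim_N\E_{N,0}\max_j\Lambda_N(j\delta)=\int\max_j\Phi'(y-j\delta/\sigma)\,dy\\
&=1+(m-1)\big(2\Phi(\delta/(2\sigma))-1\big).
\end{align*}
Letting $m\to\infty$ gives $\delta\ge2\zeta\sigma$. Letting $\delta\downarrow\ell$ proves (b). \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:fail}}

For a balanced report, either pseudo-table has equal odds at all levels and as many cases as non-cases. So all its odds equal one. GL then recovers the original counts, and assigns correlation $1/2$. Hamling assigns a common off-diagonal entry $s$, with pseudo-counts $2/s$ at the reference and $2/(V_i-s)$ at level $i$. Its remaining equation is
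\[
\sum_{i=1}^n\frac{s}{V_i-s}=n ,
\]
which has a unique root in $(0,\min V_i)$ because the left side is increasing. As a report approaches a balanced one, all pseudo-odds tend to one. The same equations then show that both reconstructions converge, which justifies the coverage formula in Section~\ref{sec:num}.

Both reconstructed matrices have the form $\tilde C=\diag(\delta)+yy^\top$. For GL, $\delta_i=V_i/2$ and $y_i=\sqrt{V_i/2}$. For Hamling, $\delta_i=V_i-s$ and $y_i=\sqrt s$. In both cases $\sum_iV_i/\delta_i=2n$. By Cauchy--Schwarz,
\[
w^\top Cw\le\Big(\sum_i|w_i|\sqrt{V_i}\Big)^2\le2n\sum_i\delta_iw_i^2\le2n\,w^\top\tilde Cw
\]
for every $w$. Hence $F\le2n$.

In the stated design, let the noise have variance $\sigma^2$. Formula \eqref{eq:block} gives
\[
C=I+\mathbf 1\mathbf 1^\top+\tau^2xx^\top,\qquad \tau^2=\frac1{(n+1)\sigma^2},\qquad \tau^2\|x\|^2=\frac{\rho^2}{1-\rho^2}.
\]
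Since $\mathbf 1^\top x=0$, every $w$ with $w^\top x=1$ has true variance at least $v(C)=\|x\|^{-2}+\tau^2$.

The numbers $V_i=2+\tau^2x_i^2$, $\delta_i$ and $y_i$ are even functions of $x_i$. So $\sum_iy_ix_i/\delta_i=0$, and $\tilde C^{-1}x=(x_i/\delta_i)_i$. Both methods thus use weights $w_i$ proportional to $x_i/\delta_i$. They quote the variance $(\sum_ix_i^2/\delta_i)^{-1}$, while the true variance is $\|w\|^2+\tau^2$. These formulas give Table~\ref{tab:fail}, and they show that
\begin{equation}\label{eq:F}
F\ge\big(\|x\|^{-2}+\tau^2\big)\sum_ix_i^2/\delta_i .
\end{equation}

Because $V_i\ge2$, the Hamling root satisfies $s\ge1$. Hence $\delta_i\le1+\tau^2n^2/4$ for both methods. Also $\|x\|^2=n(n+1)(n+2)/12$, so $n^2/4\le3\|x\|^2/n$. Substituting in \eqref{eq:F},
\[
F\ge\frac{1+\tau^2\|x\|^2}{1+3\tau^2\|x\|^2/n}=\frac1{1-\rho^2+3\rho^2/n}.
\]
Inequality \eqref{eq:F} also gives $F\ge\sum_i(V_i-2)/\delta_i\ge2n(1-2/\min_iV_i)$, which tends to $2n$ as $\rho\to1$.

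Finally, $\cC(R)=\cS(R)$ by Theorem~\ref{thm:or}, and $d_i=\tau|x_i|$. The weights $x/\|x\|^2$ have value $\|x\|^{-2}+\tau^2=v(C)$ in \eqref{eq:qp}. Since $v(C)\le v^*(R)$, equality holds and the true $C$ is least favorable. Step 3 of the proof of Theorem~\ref{thm:main} gives the last statement. \hfill$\square$

\end{document}
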